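# Strong convergence theorems for fixed point problems, equilibrium problems, and monotone variational inequalities that are regular at one solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate the nearest common solution of a fixed point problem for a nonexpansive mapping, a monotone equilibrium problem, and a variational inequality for a monotone mapping $A$ in a real Hilbert space. We show that global Lipschitz continuity of $A$ can be replaced by regularity at a single common solution: it is enough that $A$ be defined around that point and be either uniformly continuous near it or Fréchet differentiable at it. Elsewhere $A$ may be discontinuous and unbounded, the variational inequality being understood in Minty's sense. Under explicit conditions on the parameters, a safeguarded extragradient algorithm without line search converges strongly if and only if it is asymptotically regular, and this is automatic when its relaxation parameters stay away from 0 and 1. If $A$ is bounded on bounded sets and Lipschitz continuous on a ball around the nearest common solution, a variant with one evaluation of $A$ per iteration converges for every sufficiently small constant step size.

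**MSC:** 47H05; 47H09; 47J25

**Keywords:** nonexpansive mapping; equilibrium problem; variational inequality; extragradient method; discontinuous monotone mapping

## 1 Introduction

Minimization problems, saddle point problems, and variational inequalities can all be written as equilibrium problems [1]. Since the work of Combettes and Hirstoaga [2] and of Takahashi and Takahashi [3], many algorithms have been designed to solve such a problem together with a fixed point problem. When a variational inequality is added and its operator is only evaluated, not inverted, the proofs usually rely on smoothness of that operator along the whole trajectory. This paper shows that, for monotone operators, smoothness at one solution can take its place.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $A:D(A)\to H$, where $C\subset D(A)\subset H$, is monotone if
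$$\langle Ax-Ay,x-y\rangle\ge0,\quad\forall x,y\in D(A).$$
A mapping $S:C\to C$ is nonexpansive if it is 1-Lipschitz continuous, and $\mathrm{Fix}(S)$ is its fixed point set. For $F:C\times C\to\mathbf R$ we write
$$\mathrm{VI}(A,C)=\{x\in C:\langle Ax,c-x\rangle\ge0\ \ \forall c\in C\},\qquad \mathrm{EP}(F)=\{x\in C:F(x,c)\ge0\ \ \forall c\in C\}.$$

Korpelevich [4] solved Lipschitz monotone variational inequalities by the extragradient method
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).$$
Nadezhkina and Takahashi [5] inserted a nonexpansive mapping, and Zeng and Yao [6] added an anchor. Z. Yao, Liou, Zhu, Lo, and Wu [7] then considered the scheme
$$\begin{cases}F(u_n,c)+\frac1{r_n}\langle c-u_n,u_n-x_n\rangle\ge0,\quad\forall c\in C,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)SP_C(u_n-\lambda_nAy_n)\end{cases}\tag{1.1}$$
and stated the following result. Conditions (H1)-(H4) are listed in Section 2.

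**Theorem 1.1** ([7, Theorem 3.2]) *Let $F$ satisfy* (H1)-(H4), *let $A$ be monotone and $k$-Lipschitz continuous on $C$, let $S$ be nonexpansive, and let $\mathrm{Fix}(S)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(F)$ be nonempty. Suppose that $\sup_n\lambda_nk<1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\limsup\beta_n<1$. Then the sequences in* (1.1) *converge strongly to the projection of $u$ onto this intersection if and only if $\|x_{n+1}-x_n\|\to0$.*

The proof in [7] divides by $\lambda_n$ and $r_n$, so positive lower bounds on these parameters must be read into the statement; see Example 3.8.

Related results go further in several directions. Maingé [8] and Kraikaew and Saejung [9] do not assume $\|x_{n+1}-x_n\|\to0$, and Tan, Liu, and Qin [10] do not need the value of $k$. Line searches allow mappings that are uniformly continuous on bounded sets; see [11, 12]. The adaptive methods of Malitsky [13] and of Ou, Themelis, and Latafat [14] treat locally Lipschitz mappings in finite dimensions, using a Lipschitz constant on a compact set that contains all the iterates. A single discontinuous monotone problem can be solved by iterative regularization, with step sizes that tend to zero [15]. For convex minimization, smoothness can be replaced by a quadratic upper bound at the minimizers [16], but that setting has no rotational part, which is what makes the extragradient step necessary.

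Motivated by these works, we prove two theorems.

- Theorem 3.2 adds a safeguard to (1.1) and extends Theorem 1.1 to monotone mappings that are uniformly continuous on a ball around one common solution, or Fréchet differentiable at one common solution. It also covers mappings that are uniformly continuous on bounded subsets of $C$. There are two evaluations of $A$ per iteration and no line search. In the setting of Theorem 1.1 the algorithm reduces to (1.1).
- Theorem 3.5 gives strong convergence with one evaluation per iteration and a sufficiently small *constant* step size. It requires boundedness of $A$ on bounded subsets of $C$ and a Lipschitz form of regularity at the nearest common solution. Discontinuities elsewhere are allowed.

Both rest on Lemma 2.6: if $A$ is regular at a solution $q$, then $A$ can be irregular at $x$ only to the extent that $\langle Ax,x-q\rangle$ is positive. This is the term that the usual extragradient analysis discards. To our knowledge, convergence of extragradient methods under such one-point hypotheses is new. We use monotonicity in an essential way, so pseudomonotone results such as [17] are not covered.

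## 2 Preliminaries

Throughout, $A$ is monotone on $D(A)\supset C$, the mapping $S:C\to C$ is nonexpansive, and $F$ satisfies:

(H1) $F(x,x)=0$ for $x\in C$;

(H2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;

(H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;

(H4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

The projection $P_C$ is nonexpansive, and $\langle x-P_Cx,c-P_Cx\rangle\le0$ for $x\in H$, $c\in C$. We also use the demiclosedness principle [18]: if $z_n\in C$, $z_n\rightharpoonup w$, and $\|z_n-Sz_n\|\to0$, then $Sw=w$.

Since $A$ may be discontinuous, we work with the closed convex set of Minty solutions
$$\mathrm{MVI}(A,C)=\{x\in C:\langle Ac,c-x\rangle\ge0\ \ \forall c\in C\}.$$
It contains $\mathrm{VI}(A,C)$ by monotonicity. Conversely, a Minty solution $x$ at which $A|_C$ is continuous belongs to $\mathrm{VI}(A,C)$: test with $x+t(c-x)$ and let $t\downarrow0$. So the two sets agree for continuous $A$. We put
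$$\Omega=\mathrm{Fix}(S)\cap\mathrm{MVI}(A,C)\cap\mathrm{EP}(F).$$

**Definition 2.1** The mapping $A$ is *regular at* $q\in C$ if at least one of the following holds:

(R1) $A$ is uniformly continuous on bounded subsets of $C$;

(R2) $D(A)$ contains a ball centered at $q$ on which $A$ is uniformly continuous;

(R3) $D(A)$ contains a ball centered at $q$, and $A(q+h)=Aq+Lh+o(\|h\|)$ for a bounded linear operator $L$.

It is *Lipschitz regular at* $q$ if one of these holds with Lipschitz continuity in place of uniform continuity, or with $O(\|h\|^2)$ in place of $o(\|h\|)$.

**Lemma 2.2** ([2]) *For $r>0$ and $x\in H$ there is exactly one $T_rx\in C$ such that*
$$F(T_rx,c)+\tfrac1r\langle c-T_rx,T_rx-x\rangle\ge0,\quad\forall c\in C.$$
*The mapping $T_r$ is firmly nonexpansive, and its fixed point set is the closed convex set $\mathrm{EP}(F)$. In particular,*
$$\|T_rx-p\|^2\le\|x-p\|^2-\|x-T_rx\|^2,\quad\forall p\in\mathrm{EP}(F).\tag{2.1}$$

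Thus $\Omega$ is closed and convex. The next three lemmas are forms of standard arguments; compare [7, 8, 19].

**Lemma 2.3** *Let $w,a\in H$ and $\lambda>0$. Put $y=P_C(w-\lambda a)$, $z=P_C(w-\lambda Ay)$, and $v=\lambda^{-1}(w-y)+Ay-a$. Then $\|y-z\|\le\lambda\|a-Ay\|$ and, for all $c,p\in C$,*
$$\langle Ay-v,c-y\rangle\ge0,\tag{2.2}$$
$$\|z-p\|^2\le\|w-p\|^2-\|w-y\|^2+\lambda^2\|a-Ay\|^2-2\lambda\langle Ay,y-p\rangle.\tag{2.3}$$

*Proof* The first two claims are the two properties of $P_C$ recalled above. The second property also gives
$$\|w-z\|^2+\|z-p\|^2-\|w-p\|^2\le2\lambda\langle Ay,p-z\rangle,$$
$$\|w-y\|^2+\|z-y\|^2-\|w-z\|^2\le2\lambda\langle a,z-y\rangle.$$
Add these and use $2\lambda\langle a-Ay,z-y\rangle-\|z-y\|^2\le\lambda^2\|a-Ay\|^2$. □

**Lemma 2.4** *Let $a_n,D_n\ge0$, let $\{b_n\}$ be bounded above, and let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. Assume that*
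$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n-D_n.$$
*Let $b\ge0$. If $\limsup_{n\in J}b_n\le b$ for every infinite set $J$ on which $D_n/\alpha_n$ is bounded, then $\limsup a_n\le b$.*

*Proof* Let $b'>b$. On the set $\{n:b_n-D_n/\alpha_n>b'\}$ the ratio $D_n/\alpha_n$ is bounded and $b_n>b'$, so this set is finite. Hence $a_{n+1}-b'\le(1-\alpha_n)(a_n-b')$ for large $n$, which gives $\limsup a_n\le b'$. □

**Lemma 2.5** *Let $\{x_n\}$ be bounded, $u_n=T_{r_n}x_n$, and $y_n,z_n\in C$, and let each pair $(y_n,v_n)$ satisfy* (2.2). *Suppose that*
$$\|x_n-u_n\|,\quad\frac{\|x_n-u_n\|}{r_n},\quad\|u_n-y_n\|,\quad\|u_n-z_n\|,\quad\|x_n-Sz_n\|,\quad\|v_n\|\tag{2.4}$$
*tend to zero along an infinite set $J$. Then all weak cluster points of $\{x_n\}_{n\in J}$ lie in $\Omega$. Consequently, $\liminf_{n\in J}\|u-x_n\|\ge\|u-P_\Omega u\|$ for every $u\in H$.*

*Proof* Pass to a subsequence in $J$ with $x_n\rightharpoonup w$. Then $u_n,y_n,z_n\rightharpoonup w\in C$, and $Sw=w$ by demiclosedness. For $c\in C$,
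$$\langle Ac,c-y_n\rangle\ge\langle Ay_n,c-y_n\rangle\ge\langle v_n,c-y_n\rangle\to0,$$
so $w\in\mathrm{MVI}(A,C)$.

By (H2), $F(c,u_n)\le r_n^{-1}\langle c-u_n,u_n-x_n\rangle\to0$. Hence (H4) gives $F(c,w)\le0$ for all $c\in C$. With $c_t=tc+(1-t)w$, $0<t\le1$, we get $0=F(c_t,c_t)\le tF(c_t,c)$, and (H3) yields $F(w,c)\ge0$. The last claim follows from weak lower semicontinuity of the norm. □

The following lemma is the main tool. The convex combination in its proof is an instance of the transportation formula of Burachik, Sagastizábal, and Svaiter [20]. Related estimates for globally Lipschitz mappings appear in [21].

**Lemma 2.6** *Let $A$ be regular at $q\in\mathrm{MVI}(A,C)$. For $R>0$ put*
$$K=\{x\in C:\|x-q\|\le R\},\qquad G(x)=\langle Ax,x-q\rangle\ge0\quad(x\in C).$$
*There are a bounded uniformly continuous mapping $B:K\to H$, a number $\delta>0$, and a function $\omega:(0,\delta]\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$, such that*
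$$\|Ax-Bx\|\le\frac{G(x)}t+\omega(t),\quad\forall x\in K,\ 0<t\le\delta.\tag{2.5}$$
*Moreover:*

(1) *If $w_n\in K$ and $G(w_n)/(1+\|Aw_n\|)\to0$, then $\{Aw_n\}$ is bounded and $\|Aw_n-Bw_n\|\to0$.*

(2) *If $A$ is Lipschitz regular at $q$ and bounded on $K$, then there are $k,\kappa\ge0$ such that*
$$\|Ax-Ay\|\le k\|x-y\|+\kappa\bigl(\sqrt{G(x)}+\sqrt{G(y)}\bigr),\quad\forall x,y\in K.\tag{2.6}$$

*Proof* A uniformly continuous mapping on a bounded convex set is bounded. So under (R1) we may take $B=A$, $\delta=1$, and $\omega=0$.

In the other two cases, translate so that $q=0$ and put $A_0x=Ax-Aq$. Since $A$ is continuous at $q$, we have $q\in\mathrm{VI}(A,C)$. Therefore
$$0\le\langle A_0x,x\rangle\le G(x),\quad\forall x\in C.$$

Assume (R2). Choose $\delta\in(0,R]$ such that $A$ is uniformly continuous on the closed ball of radius $2\delta$, and let $\omega_A$ be its modulus of continuity there. Put $s=\delta/R$. For $x\in K$ and $\|h\|=t\le\delta$, the point $w=sx+h$ lies in that ball, and monotonicity gives
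$$\begin{aligned}0&\le(1-s)\langle A_0w,w\rangle+s\langle A_0w-A_0x,w-x\rangle\\&=\langle A_0w-sA_0x,h\rangle+s(1-s)\langle A_0x,x\rangle.\end{aligned}$$
Define $Bx=Aq+s^{-1}A_0(sx)$ and $\omega=\omega_A/s$. Since $\|A_0w-A_0(sx)\|\le\omega_A(t)$, division by $s$ yields
$$\langle Ax-Bx,h\rangle\le G(x)+t\,\omega(t).\tag{2.7}$$

Assume (R3). Choose $\delta>0$ and a function $\varphi$ with $\varphi(t)\to0$ as $t\downarrow0$ such that $\|A_0h-Lh\|\le t\varphi(t)$ whenever $\|h\|=t\le\delta$. The inequality $\langle A_0x-A_0h,x-h\rangle\ge0$ reads
$$\langle A_0x,h\rangle+\langle A_0h,x\rangle\le\langle A_0x,x\rangle+\langle A_0h,h\rangle.$$
Hence (2.7) holds with $Bx=Aq-L^*x$ and $\omega(t)=R\varphi(t)+t(\|L\|+\varphi(t))$.

In both cases, the supremum over $\|h\|=t$ in (2.7) gives (2.5).

To prove (1), note that $G(w_n)\le\frac\delta2(1+\|Aw_n\|)$ for large $n$. Then (2.5) with $t=\delta$ gives
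$$\|Aw_n\|\le\|Bw_n\|+\omega(\delta)+\tfrac12(1+\|Aw_n\|).$$
So $\{Aw_n\}$ is bounded, and hence $G(w_n)\to0$. By (2.5), $\limsup\|Aw_n-Bw_n\|\le\omega(t)$ for every $t\in(0,\delta]$.

To prove (2), observe that the constructions above now give a $k$-Lipschitz $B$ and $\omega(t)\le c_0t$ for some constants $k$ and $c_0$. Let $M>0$ bound $\|Ax\|$ on $K$, so that $G\le MR$ on $K$. In (2.5) take $t=\delta\sqrt{G(x)/(MR)}$, or let $t\downarrow0$ if $G(x)=0$. We obtain $\|Ax-Bx\|\le\kappa\sqrt{G(x)}$ with $\kappa$ independent of $x$, and (2.6) follows. □

## 3 Main results

Our first algorithm takes the step (1.1) whenever a local test accepts it. Otherwise it takes a short step built from the same two values of $A$.

**Algorithm 3.1** Fix $u,x_0\in C$ and $\sigma\in(0,1)$. Let $\alpha_n\in(0,1)$, $\beta_n\ge0$, and $\gamma_n=1-\alpha_n-\beta_n\ge0$. Let $\{\ell_n\}$, $\{\varepsilon_n\}$, $\{r_n\}$ be positive sequences, and put $\tau_0=\infty$. For $n\ge0$ compute
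$$\lambda_n=\min\{\ell_n,\tau_n\},\qquad u_n=T_{r_n}x_n,\qquad y_n=P_C(u_n-\lambda_nAu_n).$$
If
$$\lambda_n\|Au_n-Ay_n\|\le\sigma\|u_n-y_n\|,\tag{3.1}$$
put $\tau_{n+1}=\tau_n$ and $z_n=P_C(u_n-\lambda_nAy_n)$. If (3.1) fails, put $\tau_{n+1}=\varepsilon_n$ and $z_n=P_C(u_n-\mu_ng_n)$, where
$$\mu_n=\frac{\alpha_n}{\sqrt{\lambda_n}},\qquad g_n=\frac1{1+\|Au_n\|}\Bigl(Au_n+\frac{Ay_n}{1+\|Ay_n\|}\Bigr).$$
In both cases set
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSz_n.\tag{3.2}$$

**Theorem 3.2** *Let $F$ satisfy* (H1)-(H4), *let $S:C\to C$ be nonexpansive, and let $A$ be monotone on $D(A)\supset C$. Suppose that $\Omega$ contains a point at which $A$ is regular. Assume that:*

(a) $\varepsilon_n\downarrow0$ *and* $\alpha_n/\min\{\ell_n,\varepsilon_n,r_n\}^2\to0$;

(b) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(c) $\limsup\beta_n<1$.

*Then the sequences $\{x_n\}$ and $\{u_n\}$ of Algorithm 3.1 converge strongly to $P_\Omega u$ if and only if $\|x_{n+1}-x_n\|\to0$. They always converge if $\alpha_n=o(\beta_n)$.*

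*In case of convergence, $y_n\to P_\Omega u$ as well, provided that $A$ is bounded on a neighborhood of $P_\Omega u$ in $C$. If $A$ is Lipschitz continuous on such a neighborhood, then in addition* (3.1) *fails only finitely often.*

*Proof* A convergent sequence satisfies $\|x_{n+1}-x_n\|\to0$. Assume from now on that $\|x_{n+1}-x_n\|\to0$ or $\alpha_n=o(\beta_n)$.

Let $A$ be regular at $q\in\Omega$, and let $G(x)=\langle Ax,x-q\rangle$. Put $p^*=P_\Omega u$, fix $\theta\in(0,1]$, and set $p=(1-\theta)p^*+\theta q\in\Omega$. Since $p^*$ is a Minty solution,
$$\langle Ax,x-p\rangle\ge\theta G(x)\ge0,\quad\forall x\in C.\tag{3.3}$$
Let $N$ be the set of indices at which (3.1) fails. We always have $\tau_n\ge\varepsilon_n$, so (a) gives $\alpha_n/\lambda_n^2\to0$. If $N$ is infinite, then $\tau_n\to0$ and hence $\lambda_n\to0$.

First we show that
$$\|z_n-p\|^2\le\|u_n-p\|^2-e_n+\alpha_n\eta_n,\qquad e_n,\eta_n\ge0,\quad\eta_n\to0.\tag{3.4}$$
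For $n\notin N$, the inequality follows from (2.3), (3.1), and (3.3), with $e_n=(1-\sigma^2)\|u_n-y_n\|^2$ and $\eta_n=0$. For $n\in N$, put
$$\Gamma_n=\frac1{1+\|Au_n\|}\Bigl(G(u_n)+\frac{G(y_n)}{1+\|Ay_n\|}\Bigr).$$
Since $\|u_n-y_n\|\le\lambda_n\|Au_n\|$, (3.3) gives
$$\langle Ay_n,u_n-p\rangle\ge\theta G(y_n)-\lambda_n\|Au_n\|\|Ay_n\|.$$
Thus $\langle g_n,u_n-p\rangle\ge\theta\Gamma_n-\lambda_n$. Also $\|g_n\|\le1$, so
$$\|z_n-p\|^2\le\|u_n-p\|^2-2\theta\mu_n\Gamma_n+2\mu_n\lambda_n+\mu_n^2.$$
This is (3.4) with $e_n=2\theta\mu_n\Gamma_n$ and $\eta_n=2\sqrt{\lambda_n}+\alpha_n/\lambda_n$. The sequence $\{\eta_n\}$ tends to zero whether $N$ is finite or infinite.

Next we derive a recursion. Put
$$b_n=\|u-p\|^2-\beta_n\|u-x_n\|^2-\gamma_n\|u-Sz_n\|^2.$$
The identity for the squared norm of a convex combination, together with $\|Sz_n-p\|\le\|z_n-p\|$, gives
$$\|x_{n+1}-p\|^2\le\beta_n\|x_n-p\|^2+\gamma_n\|z_n-p\|^2-\beta_n\gamma_n\|x_n-Sz_n\|^2+\alpha_nb_n.\tag{3.5}$$
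By (2.1) and (3.4),
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n(b_n+\eta_n)-D_n,\tag{3.6}$$
where
$$D_n=\gamma_n\bigl(\|x_n-u_n\|^2+e_n+\beta_n\|x_n-Sz_n\|^2\bigr).$$
As $b_n\le\|u-p\|^2$, induction shows that $\{x_n\}$ is bounded. Hence so are $\{u_n\}$, $\{z_n\}$, and $\{b_n\}$.

Now let $J$ be an infinite set on which $D_n=O(\alpha_n)$. We show that the quantities (2.4) tend to zero along $J$, where
$$v_n=\lambda_n^{-1}(u_n-y_n)+Ay_n-Au_n.$$
By (b) and (c), $\liminf\gamma_n>0$. Thus $\|x_n-u_n\|=O(\sqrt{\alpha_n})$ on $J$, and (a) and (b) take care of the first two quantities. If $\alpha_n=o(\beta_n)$, the bound on $D_n$ gives $\|x_n-Sz_n\|\to0$ along $J$. If $\|x_{n+1}-x_n\|\to0$, the same follows from
$$\gamma_n(Sz_n-x_n)=x_{n+1}-x_n-\alpha_n(u-x_n).$$
For the remaining three quantities we treat $J\setminus N$ and $J\cap N$ separately, ignoring either set if it is finite.

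On $J\setminus N$ we have $\|u_n-y_n\|=O(\sqrt{\alpha_n})$. So both $\|u_n-y_n\|$ and $\|u_n-y_n\|/\lambda_n$ tend to zero. By (3.1) and Lemma 2.3, $v_n\to0$ and $\|y_n-z_n\|\to0$.

On $J\cap N$ we have $\Gamma_n=O(\alpha_n/\mu_n)=O(\sqrt{\lambda_n})\to0$. Apply Lemma 2.6 with $R=1+\sup_n\|u_n-q\|$. Since $G(u_n)/(1+\|Au_n\|)\le\Gamma_n$, part (1) shows that $Au_n$ is bounded and $Au_n-Bu_n\to0$ along $J\cap N$. Consequently,
$$\|u_n-y_n\|\le\lambda_n\|Au_n\|\to0,\qquad\frac{G(y_n)}{1+\|Ay_n\|}\le(1+\|Au_n\|)\Gamma_n\to0.$$
In particular $y_n\in K$ for large $n\in J\cap N$, and a second use of part (1) gives $Ay_n-By_n\to0$. As $B$ is uniformly continuous, $Au_n-Ay_n\to0$. The failure of (3.1) now yields
$$\frac{\|u_n-y_n\|}{\lambda_n}<\frac{\|Au_n-Ay_n\|}\sigma\to0,$$
so $v_n\to0$. Also $\|u_n-z_n\|\le\mu_n\to0$.

Lemma 2.5 therefore applies along $J$. Since $b_n=\|u-p\|^2-\|u-x_n\|^2+o(1)$ there, we obtain
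$$\limsup_{n\in J}(b_n+\eta_n)\le\|u-p\|^2-\|u-p^*\|^2.$$
By (3.6) and Lemma 2.4,
$$\limsup_{n\to\infty}\|x_n-p^*\|\le\theta\|q-p^*\|+\bigl(\|u-p\|^2-\|u-p^*\|^2\bigr)^{1/2}.$$
The iterates do not depend on $\theta$. Letting $\theta\downarrow0$ gives $x_n\to p^*$, and then $u_n\to p^*$ by (2.1).

Finally, let $A$ be bounded near $p^*$ in $C$. Since $\|x_n-p\|$ converges, (3.6) gives $D_n\to0$, so $\|u_n-y_n\|\to0$ outside $N$. If $N$ is infinite, then $\|u_n-y_n\|\le\lambda_n\|Au_n\|\to0$ on $N$ too. Hence $y_n\to p^*$. If $A$ is Lipschitz continuous near $p^*$ and $N$ were infinite, then $\lambda_n\to0$ would force (3.1) for all large $n$, a contradiction. □

**Remark 3.3** If $A$ is $k$-Lipschitz continuous on $C$ and $\ell_nk\le\sigma$, then (R1) holds, (3.1) never fails, and Algorithm 3.1 is exactly (1.1) with $\lambda_n=\ell_n$. Taking $\varepsilon_n=\sup_{j\ge n}\alpha_j^{1/3}$, we recover Theorem 1.1. Its implicit lower bounds are weakened to $\alpha_n=o(\lambda_n^2)$ and $\alpha_n=o(r_n^2)$.

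The second algorithm has no test and never changes its step size. It reuses the previous value of $A$, an idea due to Popov [22].

**Algorithm 3.4** Fix $u,x_0\in C$ and $\lambda>0$, and put $y_{-1}=x_0$. Let $\alpha_n\in(0,\frac12]$ and $r_n>0$. For $n\ge0$ compute
$$\begin{cases}u_n=T_{r_n}x_n,\\ y_n=P_C(u_n-\lambda Ay_{n-1}),\\ z_n=P_C(u_n-\lambda Ay_n),\\ x_{n+1}=\alpha_nu+\frac{1-\alpha_n}2(x_n+Sz_n).\end{cases}$$

**Theorem 3.5** *Let $F$ satisfy* (H1)-(H4), *let $S:C\to C$ be nonexpansive, and let $A$ be monotone on $D(A)\supset C$ and bounded on bounded subsets of $C$. Suppose that $\Omega\ne\emptyset$ and that $A$ is Lipschitz regular at $P_\Omega u$. Then there is $\lambda^*>0$, depending on the problem and on $u$ and $x_0$, with the following property. If*
$$0<\lambda\le\lambda^*,\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\alpha_n/r_n^2\to0,$$
*then the sequences $\{x_n\}$, $\{y_n\}$, and $\{u_n\}$ of Algorithm 3.4 converge strongly to $P_\Omega u$.*

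*Proof* Put $p=P_\Omega u$ and
$$R_0=\bigl(\max\{\|x_0-p\|^2,\|u-p\|^2\}+2\bigr)^{1/2}.$$
Apply Lemma 2.6(2) with $q=p$ and $R=R_0+1$ to obtain $K$, $G$, $k$, and $\kappa$. Let $M$ bound $\|Ax\|$ on $K$. Choose $\lambda^*>0$ so that every $\lambda\le\lambda^*$ satisfies
$$\lambda M\le1,\qquad\sqrt6\,k\lambda+\kappa\sqrt{2\lambda}\le\tfrac18.\tag{3.7}$$

Put $\rho_n=\lambda\|Ay_n-Ay_{n-1}\|$ and
$$\Delta_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2+\|x_n-Sz_n\|^2+\alpha_n^2\|u-x_n\|^2+\lambda G(y_n).$$
Inequality (3.5) holds here with $\beta_n=\gamma_n=(1-\alpha_n)/2\in[\frac14,\frac12]$. Combining it with (2.1) and (2.3), we get
$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_nb_n'-\tfrac1{16}\Delta_n+\tfrac12\rho_n^2,\tag{3.8}$$
where
$$b_n'=b_n+\tfrac1{16}\alpha_n\|u-x_n\|^2\le\|u-p\|^2.$$

Next we estimate $\rho_n$ for $n\ge1$. We have
$$\|x_n-x_{n-1}\|\le\alpha_{n-1}\|u-x_{n-1}\|+\|Sz_{n-1}-x_{n-1}\|.$$
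Pass from $y_n$ to $y_{n-1}$ through $u_n,x_n,x_{n-1},u_{n-1}$ and apply the Cauchy-Schwarz inequality to the resulting six terms. This gives
$$\|y_n-y_{n-1}\|^2\le6(\Delta_n+\Delta_{n-1}).$$
If $y_{n-1},y_n\in K$, then (2.6) and (3.7) yield
$$\rho_n\le\bigl(\sqrt6\,k\lambda+\kappa\sqrt{2\lambda}\bigr)\sqrt{\Delta_n+\Delta_{n-1}}\le\tfrac18\sqrt{\Delta_n+\Delta_{n-1}}.\tag{3.9}$$
Define $E_n=\|x_n-p\|^2+\frac1{32}\Delta_{n-1}$ for $n\ge1$. Since $1-\alpha_n\ge\frac12$, (3.8) and (3.9) show that, whenever $y_{n-1},y_n\in K$,
$$E_{n+1}\le(1-\alpha_n)E_n+\alpha_nb_n'-\tfrac1{128}(\Delta_n+\Delta_{n-1}).\tag{3.10}$$

We now check that all $y_n$ lie in $K$. If $\|x_n-p\|\le R_0$ and $y_{n-1}\in K$, then
$$\|y_n-p\|\le\|u_n-p\|+\lambda M\le R,$$
so $y_n\in K$. This applies to $n=0$. Then $\rho_0\le2$, and (3.8) gives $E_1\le R_0^2$. If $E_n\le R_0^2$ and $y_{n-1}\in K$, then $y_n\in K$, and (3.10) gives $E_{n+1}\le R_0^2$. By induction, (3.9) and (3.10) hold for every $n\ge1$.

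Finally, let $J$ be an infinite set on which $\Delta_n+\Delta_{n-1}=O(\alpha_n)$. By (3.9), $\|y_n-z_n\|\le\rho_n\to0$ along $J$. So the quantities (2.4) tend to zero along $J$, with
$$v_n=\lambda^{-1}(u_n-y_n)+Ay_n-Ay_{n-1}.$$
Lemma 2.5 gives $\limsup_{n\in J}b_n'\le0$, and Lemma 2.4 gives $E_n\to0$. Thus $x_n\to p$ and $\Delta_n\to0$, whence $u_n,y_n\to p$. □

Three examples show the role of the modifications and of the hypotheses. In each of them $C=H$, and $S$ is the orthogonal projection onto the first coordinate axis. We write $Q(\xi_1,\xi_2)=(-\xi_2,\xi_1)$.

**Example 3.6** The unmodified scheme (1.1) can fail even if $A$ is linear near the unique solution.

Let $H=\mathbf R^2$, $F=0$, and $\nu=(1,-2)$. Put $Ax=Qx+\nu$ if $\langle\nu,x\rangle>1$, and $Ax=Qx$ otherwise. Then $A$ is monotone, because $A-Q$ selects subgradients of $\max\{\langle\nu,x\rangle-1,0\}$. The convex set $\mathrm{MVI}(A,C)$ contains 0 as an isolated point, so $\Omega=\{0\}$. Theorems 3.2 and 3.5 both apply to these data.

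Let $x=(t,0)$ with $1<t\le2$, and let $0<\lambda\le1$. Then $y=x-\lambda Ax=(t-\lambda,\lambda(2-t))$. The first coordinate of $x-\lambda Ay$ equals
$$\begin{cases}t+\lambda^2(2-t),&\text{if }\langle\nu,y\rangle\le1,\\ t-\lambda+\lambda^2(2-t),&\text{if }\langle\nu,y\rangle>1.\end{cases}$$
In the second case $t-\lambda>1$, so in both cases this coordinate lies in $(1,2]$. Hence, for $u=x_0=(2,0)$ and any step sizes $\lambda_n\le1$, the sequence $\{x_n\}$ of (1.1) stays in $(1,2]\times\{0\}$. If $\alpha_n,\lambda_n\to0$, it even satisfies $\|x_{n+1}-x_n\|\to0$.

**Example 3.7** In Theorem 3.2, differentiability at $q$ cannot be weakened to the bound $\|Ax-Aq\|\le k\|x-q\|$.

Let $H=\mathbf R^3$ and $F=0$. Put $m(\xi)=\max\{\xi_1+|\xi_2|,0\}$, adopt the convention $\operatorname{sgn}0=1$, and define
$$A\xi=\bigl(\xi_1-m(\xi)-\xi_3,\ m(\xi)\operatorname{sgn}\xi_2,\ \xi_1\bigr).$$
The function $\frac12m(\xi)^2-\frac12\xi_1^2$ is concave in $\xi_1$ and convex in $\xi_2$. The mapping $A$ is a selection of its saddle subdifferential plus a skew linear mapping, so $A$ is monotone. Also $\|A\xi\|\le k\|\xi\|$ for some $k$. Testing the point $(t,0,0)$ against $c=(t,0,-t)$ shows that $\Omega=\{0\}$.

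For $e=(1,0,0)$ and every $\lambda>0$,
$$Ae=(0,1,1),\qquad A(e-\lambda Ae)=(0,-1-\lambda,1).$$
So if $u=x_0=e$, either branch of Algorithm 3.1 gives $Sz_n=e$, and $x_n=e$ for all $n$.

**Example 3.8** In condition (a), boundedness of $\alpha_n/\ell_n^2$ or of $\alpha_n/r_n^2$ is not enough.

Let $H=\mathbf R^2$, $A=Q$, $F=0$, and $u=x_0=(1,0)$, so that $\Omega=\{0\}$. Take $\ell_n^2=c\alpha_n\le\sigma^2$ with a constant $c>0$. Algorithm 3.1 coincides with (1.1), and $x_n=(t_n,0)$, where
$$t_{n+1}=\alpha_n+(1-\alpha_n-\gamma_n\ell_n^2)t_n.$$
By induction $1/(1+c)\le t_n\le1$, although $t_{n+1}-t_n\to0$. The same happens for $A=0$, $F(x,y)=\langle Qx,y-x\rangle$, and $r_n^2=c\alpha_n$, with $r_n^2/(1+r_n^2)$ in place of $\ell_n^2$ in the recursion.

## 4 Applications

In this section $F$ and $S$ are as in Theorem 3.2, and Algorithm 3.1 is run with
$$\alpha_n=\frac1{n+3},\quad\beta_n=\frac12,\quad r_n=1,\quad\varepsilon_n=(n+1)^{-1/3},\quad\ell_n=\ell,\tag{4.1}$$
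where $\ell>0$ is arbitrary. These parameters satisfy (a)-(c) and $\alpha_n=o(\beta_n)$, and they use no information about $A$.

A locally Lipschitz mapping on $H$ satisfies (R2) at every point. Theorem 3.2 thus gives the following result.

**Theorem 4.1** *Let $A:H\to H$ be monotone and locally Lipschitz continuous, and let $\Omega=\mathrm{Fix}(S)\cap\mathrm{VI}(A,C)\cap\mathrm{EP}(F)\ne\emptyset$. Then Algorithm 3.1 with* (4.1) *gives $x_n,y_n,u_n\to P_\Omega u$. After finitely many iterations it coincides with* (1.1) *with a constant step size.*

This class is not contained in that of mappings which are uniformly continuous on bounded sets. For instance, $(A\xi)_j=\xi_j^{2j+1}$ defines a monotone, locally Lipschitz mapping on the space of square-summable sequences that is unbounded on the ball of radius 2.

Next we add a nonsmooth convex constraint. Here $A$ may be discontinuous at the limit of the iterates, and a Slater point supplies the regularity.

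**Theorem 4.2** *Let $V:H\to H$ be monotone and locally Lipschitz continuous, and let $f:H\to\mathbf R$ be convex and continuous. Suppose that*
$$\Omega_f=\mathrm{Fix}(S)\cap\mathrm{VI}(V,C)\cap\mathrm{EP}(F)\cap\{f\le0\}$$
*contains a point $q$ with $f(q)<0$. Put $Ax=Vx+\zeta(x)$, where $\zeta(x)\in\partial f(x)$ if $f(x)>0$ and $\zeta(x)=0$ otherwise. Then Algorithm 3.1 with* (4.1) *gives $x_n\to P_{\Omega_f}u$.*

*Proof* The mapping $\zeta$ selects subgradients of $\max\{f,0\}$, so $A$ is monotone. Since $A=V$ near $q$, condition (R2) holds at $q$. By Theorem 3.2, it remains to show that
$$\mathrm{MVI}(A,C)=\mathrm{VI}(V,C)\cap\{f\le0\}.$$
The right side is contained in $\mathrm{VI}(A,C)$ and hence in the left side.

Conversely, let $w\in\mathrm{MVI}(A,C)$ and $w_t=(1-t)w+tq$ for $0<t<1$. Testing with $w_t$ gives $\langle Aw_t,q-w_t\rangle\ge0$. If $f(w)>0$, then $f(w_t)>0$ for small $t$, and
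$$\langle Aw_t,q-w_t\rangle\le\langle\zeta(w_t),q-w_t\rangle\le f(q)-f(w_t)<0,$$
which is impossible. So $f(w)\le0$ and $f(w_t)<0$. By convexity $w_t\in\mathrm{MVI}(A,C)$, and $A=V$ is continuous near $w_t$. Hence $w_t\in\mathrm{VI}(V,C)$. Letting $t\downarrow0$ gives $w\in\mathrm{VI}(V,C)$. □

A mapping $T$ is pseudocontractive if $I-T$ is monotone. If $T(C)\subset C$, then $\mathrm{VI}(I-T,C)=C\cap\mathrm{Fix}(T)$, as one sees by testing a solution $w$ against $c=Tw$. The applications in [7] require $T$ to be strictly pseudocontractive, and so globally Lipschitz continuous. Theorem 3.2 gives the following instead.

**Theorem 4.3** *Let $T:D(T)\to H$ be a continuous pseudocontractive mapping with $C\subset D(T)$ and $T(C)\subset C$. Suppose that $\Omega_T=\mathrm{Fix}(S)\cap\mathrm{Fix}(T)\cap\mathrm{EP}(F)$ contains a point at which $I-T$ is regular. Then Algorithm 3.1 with $A=I-T$ and* (4.1) *gives $x_n\to P_{\Omega_T}u$.*
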